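# Exact Thresholds for Smeared Random Graphs and the Limiting Value of the Balls-and-Bins Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the balls-and-bins game of Chandrasekher, Ocal and Ramchandran, each of $K$ colors has a pattern of $d$ bins, the patterns are shifted at random around a cycle of $M$ bins, and peeling must remove every color. Those authors studied "smeared" patterns, made of windows of consecutive bins. They gave exact recurrences for short windows and bounds for longer ones, and asked for the best strategy. We find the sharp threshold of every fixed smearing ensemble with at least three windows per color, whatever their lengths. We then solve the game in the limit of large $d$. Let $\Omega=0.5671\ldots$ satisfy $\Omega=e^{-\Omega}$. For every fixed $d\ge3$, any ratio $M/K$ above $1/\Omega=1.7632\ldots$ is achievable as $K\to\infty$. For any smaller ratio, every strategy fails once $d$ is large. In contrast, the ratio needed by smearing strategies is unbounded in $d$.

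## 1 Introduction

We study the following game from [1]. There are $n$ colors with $d$ balls each, and $M$ bins indexed by $\mathbb Z_M$. An unknown set of $K$ colors is active.

- **R1.** The player gives each color a *shape*, a $d$-subset of $\mathbb Z_M$, possibly at random. Each shape is then translated by an independent uniform element of $\mathbb Z_M$, and one ball is put in each of its bins.
- **R2.** An active color may be removed when one of its balls is the only active ball in its bin.
- **R3.** The player wins if repeating R2 removes all active colors.

From now on, "color" means active color. We fix $d$ and let $K\to\infty$. Let $\rho_d$ be the infimum of those $\rho$ for which some strategy with $M\le\rho K$ wins with high probability (w.h.p.). Two questions were left open in [1]:

1. What is the threshold of a smearing ensemble with arbitrary window lengths?
2. What is $\rho_d$, and which strategy attains it?

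The first arises in MRI, where wavelet coefficients are recovered from Fourier samples and the window length depends on the wavelet filter. We answer it for ensembles with at least three windows. We answer the second as $d\to\infty$; see Table 1.

**Table 1.** Bins needed per color as $d\to\infty$.

| Strategy | $M/K$ |
|---|---|
| Fully random [2] | $(1+o(1))\,d/\ln d$ |
| Any smearing strategy (Corollary 1) | at least $(1-o(1))\sqrt{d/(3\ln d)}$ |
| Best possible (Theorems 2 and 3) | $1/\Omega+o(1)$ |

The constant has a simple explanation. Very local shapes allow a decoding wave to start from a rare empty region. They also produce identical pairs of colors, which can never be peeled. Sending one ball of each color far away prevents this. At load $c=K/M$, the far balls leave a fraction $e^{-c}$ of the bins free. The wave needs one bin per color, which suggests the condition $c<e^{-c}$.

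### 1.1 Related Work

The threshold of the fully random strategy is classical [2]. For smearing, [1] derives exact recurrences for length two and for the profile $[1,1,3]$, and one-sided bounds for longer windows. Walzer [3] found thresholds for hypergraphs made of windows, but for orientability rather than peeling.

Spatial coupling [4] allows peeling up to the orientability threshold [5]. It relies on a boundary, which the random shifts of R1 forbid. On a ring, the gain disappears from density evolution [6] unless decoding is triggered deliberately [7]. Our strategy uses a trigger that occurs by chance. It couples in two dimensions so that the wave can pass around obstacles, a robustness observed numerically in [8].

We borrow several techniques. Our exposure of the graph through random marks adapts that of Janson and Luczak [9]. The potential function follows [10], and the use of a sliding droplet comes from reaction–diffusion equations [11]. Growth from rare seeds and the search for a cluster of intermediate size come from bootstrap percolation [12]. We encode that cluster in the style of Sapozhenko's containers [13].

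### 1.2 Main Results and Organization of the Paper

Section 2.1 describes the marks. Section 2.2 gives the sharp smearing thresholds (Theorem 1). Section 2.3 proves $\rho_d\le1/\Omega$ for all $d\ge3$ (Theorem 2), and Section 2.4 proves the matching bound for large $d$ (Theorem 3). Together they give
$$\lim_{d\to\infty}\rho_d=\sup_{d\ge3}\rho_d=1/\Omega .$$
We do not determine $\rho_d$ for any individual $d$. Section 3 lists open problems, and the appendices contain the deferred proofs.

## 2 Main Results

A *stopping set* is a finite nonempty set of colors (or windows) that puts exactly one ball in no bin. Peeling leaves the union of all stopping sets of colors. In particular, deleting colors never hurts the player.

### 2.1 Revealing the Graph through Marks

A *pool* is a set of items with independent uniform *marks* in $[0,1]$, together with a *level*, initially 1. Items leave in two ways. An item may be *chosen*, by a rule that ignores the remaining marks. Or it may be *drawn*: the remaining item with the largest mark leaves, and the level drops to that mark.

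**Lemma 1.** *A draw from $r$ items returns a uniform item and multiplies the level by $U^{1/r}$, where $U$ is uniform on $[0,1]$ and independent of the item and of the past. For independent uniform $U_j$, as $m\to\infty$,*
$$\max_{0\le r\le m}\Big|\prod_{j=r+1}^mU_j^{1/j}-\frac rm\Big|\to0\quad\text{in probability.}$$

*Proof.* By induction, given the past, the remaining marks are independent and uniform below the level. This gives the first claim. Drawing all $m$ items shows that the products are distributed as uniform order statistics, so the second claim is the Glivenko–Cantelli theorem. ∎

### 2.2 Exact Thresholds for Arbitrary Smear-Lengths

**Definition 1.** Fix a profile $s=[s_1,\dots,s_g]$. Divide the bins into finitely many cycles, called *stages*, with stage $j$ holding a fixed fraction $\mu_j>0$ of them. Assign each $i\le g$ to a stage $j(i)$. Each color has one window of each type $i$, consisting of $s_i$ consecutive bins of stage $j(i)$ with an independent uniform start. It puts one ball in each bin of each window.

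This covers both the one-stage ensemble defined in [1] and the staged ensembles used in its calculations. The one-stage ensemble becomes a strategy for the game, a *smearing strategy*, when we condition on no color overlapping itself. That event has probability bounded away from zero, so the conditioning preserves w.h.p. statements.

For $a\in[0,\infty)^g$, replace each stage by $\mathbb Z$. At each integer, start an independent $\mathrm{Poisson}(a_i/\mu_{j(i)})$ number of windows of type $i$. Let $F_i(a)$ be the probability that one extra window of type $i$ belongs to a stopping set of windows. This function is nondecreasing in $a$, and positive when $a_i>0$.

**Theorem 1.** *Let $K/M\to c>0$ and*
$$c^*=\inf_{a\in(0,\infty)^g}\ \max_i\ \frac{a_i}{\prod_{k\ne i}F_k(a)} .$$
*If $c<c^*$ and $g\ge3$, peeling removes every color w.h.p. If $c>c^*$, for any $g$, it leaves a positive fraction of the colors w.h.p.*

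The corresponding density evolution is $a_i\leftarrow c\prod_{k\ne i}F_k(a)$. It needs no memory terms, because $F_k$ accounts for all short cycles at once. The next lemma makes it explicit.

**Lemma 2.** *Suppose that all windows in the stage of type $i$ have length $L$ and total rate $\lambda>0$. Put $p_0=e^{-\lambda}$, $p_1=\lambda e^{-\lambda}$ and $p_2=1-p_0-p_1$. Then*
$$F_i=1-p_0+p_0\sum_{j,k\ge1,\ j+k\le L}v_jv_k,$$
*where $v_1,\dots,v_{L-1}$ is the unique solution of*
$$v_j=p_0^{\,j-1}\Big(p_2+p_1\sum_{k=1}^{L-j}v_k\Big).$$
*For a stage with mixed lengths, $F_i$ is a hitting probability in an explicit finite Markov chain.*

*Proof.* See Appendix A. ∎

With three equal stages, numerical evaluation gives $1/c^*\approx1.547$ for $[2,2,2]$, in agreement with [1]. For $[1,1,4]$ it gives $1.514$, where [1] lists $1.518$.

*Proof of Theorem 1.* Expose the positions of all windows, but not their grouping into colors, which is uniform. Make each type a pool. In each step, choose a window containing a singleton bin, and draw its partner from each other pool. Let $y_i$ be the levels and $x$ the fraction of colors left. By Lemma 1, throughout the process,
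$$\prod_iy_i=x^{g-1}+o(1),\tag{1}$$
where errors are uniform and in probability. While $x$ is bounded away from zero, each step changes $y$ by $o(1)$.

For $y\in[0,1]^g$, keep the windows of each type $k$ with mark below $y_k$. Let $N_i(y)$ count those of type $i$ that lie in a stopping set of kept windows. The surroundings of two given windows converge to independent copies of the Poisson model with $a=cy$. Membership in a stopping set is decided between the nearest empty bins on either side, and the distances to these bins are tight, uniformly in $y$. Hence $F_i$ is continuous, and Chebyshev's inequality gives $N_i(y)/K=y_iF_i(cy)+o(1)$. By monotonicity this holds uniformly in $y$.

A stopping set marked below the current levels is still intact, since its first departing member could have been neither chosen nor drawn. At termination, any remaining windows form such a set. Therefore
$$x\ge y_iF_i(cy)-o(1),\quad\text{with equality up to }o(1)\text{ at termination.}\tag{2}$$

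Let $c>c^*$. Pick $a$ with $0<a_i<c\prod_{k\ne i}F_k(a)$ for all $i$. Initially $cy>a$. As long as $cy\ge a$, (2) keeps $x$ bounded away from zero. Multiplying (2) over $k\ne i$ and using (1) then gives
$$y_i\ge\prod_{k\ne i}F_k(a)-o(1),$$
which exceeds $a_i/c$ by a constant. Since steps are $o(1)$, the inequality $cy\ge a$ persists to the end.

Let $c<c^*$. A limit point of the terminal $(x,y)$ with $x>0$ would satisfy $y_i=\prod_{k\ne i}F_k(cy)>0$, by (1) and (2). This would give $c^*\le c$. So $o(K)$ colors remain.

It remains to exclude small stopping sets. Order the $gk$ windows of a stopping set of $k$ colors. Call two windows *close* if they start within $2\max_i s_i$ of each other in the same stage. Each window that is close to no earlier one intersects some other window. These other windows are distinct, and each is close to an earlier one. So at least $gk/2$ windows are close to an earlier one. For $g\ge3$, small $\epsilon$ and $k\le\epsilon K$, the expected number of such stopping sets is at most
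$$\binom Kk2^{gk}(Ck/K)^{gk/2}\le\big(C'\sqrt{k/K}\big)^k .$$
The sum over $1\le k\le\epsilon K$ is $o(1)$. ∎

**Corollary 1.** *As $d\to\infty$, every smearing strategy with $d$ balls has $c^*\le(1+o(1))\sqrt{3\ln d/d}$.*

*Proof.* Set every $a_i$ equal to $a=\sqrt{3\ln d/d}$. Two coinciding windows of one type form a stopping set. A given bin lies in no such pair with probability $p=((1+a)e^{-a})^d=d^{-3/2+o(1)}$. A window covered by such pairs lies in a stopping set, so $F_k\ge1-s_kp$. Hence $\prod_{k\ne i}F_k\ge1-dp\to1$. ∎

### 2.3 A Strategy with One Far Ball

**Theorem 2.** *For every $d\ge3$, $\rho_d\le1/\Omega$. The bound is achieved with independent, identically distributed shapes.*

For $d=3,4$, the fully random strategy has thresholds $0.818\ldots$ and $0.772\ldots$ [2], both above $\Omega$. So assume $D:=d-1\ge4$.

Take $M=N(N+1)w$. The homomorphism $\mathbb Z_M\to\mathbb Z_N\times\mathbb Z_{N+1}$ divides the bins into *cells* of $w$ bins, arranged on a torus. Distances on the torus are in the maximum norm. A shape has $D$ *near* balls, each uniform among the bins with cell in $\{-\ell,\dots,\ell\}^2$, and one *far* ball, uniform in $\mathbb Z_M$. These choices are independent.

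After the shift, a color has a uniform *center* cell, near balls in the square around it, and an independent uniform far ball. A color is *proper* if its balls lie in distinct bins. The strategy is this distribution conditioned on being proper.

We analyze a $\mathrm{Poisson}(cM)$ number of unconditioned colors, with $0<c<\Omega$. We write $o_w(1)$ for a quantity whose upper limit as $N\to\infty$ tends to zero as $w\to\infty$. Let $P$ be the operator that averages over the square of radius $\ell$, and put
$$Hf=D\,P\big((Pf)^{D-1}\big),\qquad \Phi_zf=1-e^{-c(z+Hf)} .$$
The monotone map $\Phi_z$ is density evolution when a fraction $z$ of the far balls is still present. We first find a droplet that can move in every direction.

**Lemma 3.** *For $0<\epsilon<1$ there exist $\ell$, $\kappa>0$ and a finite $\Lambda\subset\mathbb Z^2$ with the following property. For each $z\in[\epsilon,1]$ there is $f:\mathbb Z^2\to[0,1]$, equal to 1 outside $\Lambda$, such that*
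$$(\min f)^D\le z-\kappa,\qquad \Phi_zf(x+e)\le f(x)-\kappa$$
*for all $x\in\mathbb Z^2$ and all four unit vectors $e$.*

**Lemma 4.** *With this $\ell$, peeling leaves at most $\epsilon M$ colors with probability $1-o_w(1)$.*

**Lemma 5.** *There is $\epsilon>0$, depending only on $d$, such that for every $\ell$ the probability of a stopping set of at most $\epsilon M$ proper colors is $o_w(1)$.*

These lemmas are proved in Appendix B.

*Proof of Theorem 2.* Take $\epsilon$ from Lemma 5 and then $\ell$ from Lemma 3. By Lemmas 4 and 5, the proper colors contain no stopping set with probability $1-o_w(1)$. They number $(c-o_w(1))M$ w.h.p., and given their number they are independent samples of the strategy. Let $w\to\infty$ sufficiently slowly with $K$. This gives $\rho_d\le1/c$ for every $c<\Omega$. ∎

### 2.4 A Lower Bound for All Strategies

**Theorem 3.** *For every $\rho<1/\Omega$ there is $d_0$ such that, for fixed $d\ge d_0$ and $M\le\rho K$, the player loses w.h.p. This holds uniformly over all choices of the $K$ shapes.*

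Each bin removes at most one color, so assume $K\le M$. Fix $c$ with $\Omega<c<\min(1,1/\rho)$.

We first show that far balls cannot be avoided. Call a nonzero element of $\mathbb Z_M$ *popular* if it is a difference within at least $M/\ln^9M$ of the shapes. There are at most $d^2\ln^9M$ popular elements. Within each shape, join two balls if their difference is popular. Up to translation, only $(\ln M)^{O_d(1)}$ shapes are connected. If $M^{2/3}$ colors have connected shapes, then $M^{0.6}$ of them share one. Two of these land on the same bins w.h.p., and the player loses.

Otherwise, delete colors so that $cM$ remain, all with disconnected shapes; we ignore rounding. In each shape, pick a *far ball* from a smallest component and a *body* of $m=\lfloor d/2\rfloor$ balls outside that component. For any bins $u,v$,
$$\mathbb E\,\#\{\text{colors with far ball in }u\text{ and a body ball in }v\}\le\ln^{-9}M.\tag{3}$$

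Give each color a *ghost*, a second independent placement that plays no part in the game. A *link* is a placed color, a ghost, or a pair of bins $\{u,u+1\}$. A family of links is *connected* if its intersection graph is. In expectation there are at most $3M$ links, and at most $3d$ through any bin. There are at most $4^k$ rooted plane trees on $k$ nodes. Summing over all possible connected families $Y$ of $k$ links, we obtain
$$\sum_Y\Pr(Y\text{ is present})\le3M(12d^2)^k.\tag{4}$$

Let $\mathcal E$ be the event that no bin has more than $\ln M$ balls and that, for some $t\in[\ln^2M,\ln^4M]$, there is a set of $t$ bins which

- meets at most $t$ colors, and
- is covered by a connected family of at most $td^{-1/3}$ links.

**Lemma 6.** *For large $d$, $\Pr(\text{win})\le2\Pr(\mathcal E)+o(1)$.*

In the *Poisson model*, each pair (color, shift) occurs an independent $\mathrm{Poisson}(1/M)$ number of times, and each occurrence counts as a color.

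**Lemma 7.** *There is $\delta>0$, depending only on $c$, such that the following holds for large $M$. Let $R$ be a fixed set of at most $d\ln^4M$ bins, and let $t\ge1$. In the Poisson model, the probability that some $t$-subset of $R$ meets at most $t$ colors is at most $2\cdot8^{|R|/m}e^{-\delta t}$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 3.* Fix $t$ and a possible family $Y$ of $k\le td^{-1/3}$ links with union $R$. Then $|R|/m\le3k$. Condition on the presence of $Y$.

A color $b$ meets $R$ with unconditional probability $p_b\le d|R|/M$. Consider the colors outside $Y$. The probability that those meeting $R$ form a specified configuration of $j\le|R|\ln M$ placements is at most
$$M^{-j}\exp\Big(-\sum_bp_b+\frac{(j+k)d|R|}M\Big).$$
This is at most twice its probability in the Poisson model. By (4) and Lemma 7,
$$\Pr(\mathcal E)\le\sum_{t\ge\ln^2M}\ \sum_{k\le td^{-1/3}}12M\,(12\cdot8^3d^2)^ke^{-\delta t}.$$
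This is $o(1)$ once $d^{-1/3}\ln(12\cdot8^3d^2)<\delta/2$. Lemma 6 completes the proof. ∎

## 3 Conclusions and Future Work

With at least three windows, smearing thresholds reduce to a one-dimensional calculation for all window lengths. For large $d$, smearing is far from optimal, and a local cluster with one far ball is asymptotically best.

The value of $\rho_d$ for small $d$ remains open, including whether fully random throwing is optimal for $d=3$. Our strategy also relies on a very rare seed, so it takes effect only for extremely large $K$. It would be interesting to know how much of the gain is available at practical sizes.

## References

1. K. Chandrasekher, O. Ocal, K. Ramchandran. Density evolution on a class of smeared random graphs: A theoretical framework for fast MRI. arXiv:1705.02453, 2017.
2. M. Molloy. Cores in random hypergraphs and Boolean formulas. *Random Structures & Algorithms* 27, 2005.
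3. S. Walzer. Load thresholds for cuckoo hashing with overlapping blocks. *ICALP*, 2018.
4. S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. *IEEE Trans. Inf. Theory* 57, 2011.
5. S. Walzer. Peeling close to the orientability threshold. *SODA*, 2021.
6. S. H. Hassani, N. Macris, R. Urbanke. The space of solutions of coupled XORSAT formulae. arXiv:1303.0540, 2013.
7. S. Cammerer, V. Aref, L. Schmalen, S. ten Brink. Triggering wave-like convergence of tail-biting spatially coupled LDPC codes. arXiv:1507.01970, 2015.
8. R. Ohashi, K. Kasai, K. Takeuchi. Multi-dimensional spatially-coupled codes. arXiv:1302.1510, 2013.
9. S. Janson, M. Luczak. A simple solution to the $k$-core problem. *Random Structures & Algorithms* 30, 2007.
10. A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inf. Theory* 60, 2014.
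11. D. Aronson, H. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. *Adv. Math.* 30, 1978.
12. M. Aizenman, J. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A* 21, 1988.
13. A. Sapozhenko. On the number of connected subsets with given cardinality of the boundary in bipartite graphs. *Metody Diskret. Analiz.* 45, 1987.
14. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

## Appendix A: Proof of Lemma 2

Start the extra window at 0. With probability $1-p_0$ another window starts there, and the two form a stopping set.

Otherwise, list the occupied starts $\cdots<x_{-1}<x_0=0<x_1<\cdots$, ending on each side at the first start that holds two or more windows. An interior window $x_j$ has a bin to itself exactly when $x_{j+1}-x_{j-1}>L$. If no interior window does, the listed windows form a stopping set. If one does, peel it. Its two neighbors are now more than $L$ apart, so each of them, if interior, has a bin to itself. Continuing in this way peels all interior windows, including the extra one.

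Let $v_j$ be the probability that $x_1=j$ and no interior window to the right of 0 has a bin to itself. Conditioning on the number of windows at $j$ gives the stated system. Its solution is unique, because its coefficient matrix has column sums at most $p_1/(1-p_0)<1$. The two sides of 0 are independent, and the remaining condition is $x_1-x_{-1}\le L$. This gives the formula.

For mixed lengths, let $L$ be the largest. The *overhang* at $x$ of a family of windows lists its ball counts in bins $x,\dots,x+L-1$, truncated at 2. Consider the finite families, possibly empty, that start before $x$ and put exactly one ball in no bin before $x$. Let $S_x$ be the set of their overhangs.

The set $S_{x+1}$ is determined by $S_x$ and the numbers of windows of each length starting at $x$, truncated at 2. So $S_x$ is a finite Markov chain. It resets to $\{0\}$ after $L$ empty starts, and hence has a unique stationary law. Start from this law, and at step 0 require all families to include the extra window. Then $F_i$ is the probability that a later state contains the zero overhang. ∎

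## Appendix B: Proofs for the Strategy

### B.1 Proof of Lemma 3

Choose $c'\in(c,\Omega)$ and $\ell$ with $D/(2\ell+1)<(c'-c)\epsilon$. Fix $z\in[\epsilon,1]$. On $[0,1]$, put
$$G(t)=t+(1-t)\ln(1-t),\qquad V(t)=G(t)-c'zt-c't^D .$$

**Every minimizer $t$ of $V$ has $t^D<z$.** A minimizer is interior, so $-\ln(1-t)=c'z+c'Dt^{D-1}$. Substitute this into $V(t)\le V(1-e^{-c'z})\le1-c'z-e^{-c'z}$ to get
$$e^{-c'z}\le1-t+c't^D+c'Dt^{D-1}(1-t).$$
If $t^D\ge z$, it follows that
$$e^{-\Omega t^D}<1-t+\Omega t^D+\Omega Dt^{D-1}(1-t).\tag{5}$$

For $t\le0.3$, the bound $e^{-u}\ge1-u$ turns (5) into $1<\Omega Dt^{D-2}$. This is false for $D\ge4$.

For $t>0.3$, use the tangent bound $e^{-u}\ge\Omega(1+\Omega-u)$. With $S=\sum_{j=0}^{D-1}t^j$, (5) gives
$$\Omega^2S+\Omega(S-Dt^{D-1})<1 .$$
The left side increases with $D$. At $D=4$ it is at least $0.888(1+t)-0.493t^3\ge0.888+0.395t>1$, again a contradiction.

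**The droplet.** Let $\Lambda$ be a large square. Among functions $f:\mathbb Z^2\to[0,1]$ equal to 1 outside $\Lambda$, minimize the finite sum
$$E(f)=\sum_{x\in\mathbb Z^2}\big[G(f(x))-c'zf(x)-c'(Pf(x))^D-V(1)\big].$$
Jensen's inequality gives $E(f)\ge\sum_{x\in\Lambda}[V(f(x))-V(1)]$. A function constant on $\Lambda$ achieves $|\Lambda|(\min V-V(1))+O(|\Lambda|^{1/2})$. So the minimizing $f$ takes a value at which $V$ is within $O(|\Lambda|^{-1/2})$ of its minimum. For large $\Lambda$, this implies $(\min f)^D<z$.

For $x\in\Lambda$, the derivative of $E$ in $f(x)$ is $-\ln(1-f(x))-c'(z+Hf(x))$. It is negative at $f(x)=0$ and tends to $+\infty$ at 1, so it vanishes at the minimizer. Also $|Hf(x+e)-Hf(x)|\le D/(2\ell+1)$. Therefore
$$c\,(z+Hf(x+e))<c'(z+Hf(x))=-\ln(1-f(x)).$$
Thus $\Phi_zf(x+e)<f(x)$ on $\Lambda$. Outside $\Lambda$, we use $\Phi_zf\le1-e^{-cd}$.

These strict inequalities persist for nearby $z$. By compactness, finitely many droplets cover $[\epsilon,1]$, with a common $\kappa$ and a common $\Lambda$. ∎

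### B.2 Proof of Lemma 4

**The seed.** Call a cell $a$ a *seed* if no center lies within distance $\ell$ of $a+\Lambda$. For fixed $w$, these events have constant positive probability and finite range of dependence. So the number $X$ of seeds satisfies $X/\mathbb EX\to1$ in $L^2$. Conditioning a uniformly chosen cell to be a seed gives a law with density $X/\mathbb EX$. By translation invariance, we may therefore condition on a fixed cell $a_0$ being a seed. This just deletes the colors centered near $a_0+\Lambda$.

**The decoder.** Expose the centers and the cell of each near ball. If cell $x$ receives $n_x$ near balls, place $n_x$ *near slots* in independent uniform bins of $x$. The balls are matched to these slots uniformly. Make the balls of $x$ one pool and its slots another.

For the far balls, take a Poisson process of rate $c$ on $\mathbb Z_M\times[0,\infty)$, regarding the second coordinate as a mark. Its lowest points, as many as there are colors, serve as *far slots*.

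Whenever a near slot is the only remaining slot in its bin, choose it and draw its ball. Then choose each other near ball of that color and draw its slot. Finally, delete the remaining far slot with the largest mark. This reveals uniform matchings and performs valid peeling steps.

At termination, let $r(x)$ be the number of near balls left in $x$. Let $q(x)$ and $y(x)$ be the levels of its ball and slot pools, and put $v(x)=y(x)n_x/w$. Let $z$ be the largest mark of a remaining far slot, or 0 if there is none. Then $z\le1+o(1)$, and $(z+o(1))cM$ colors remain. We must show that $\Pr(z\ge\epsilon)=o_w(1)$.

Each pair matched in $x$ uses exactly one draw. By Lemma 1,
$$q(x)y(x)=\prod_{j=r(x)+1}^{n_x}U_{x,j}^{1/j}.$$
After filling unused entries with fresh variables, the $U_{x,j}$ are independent, uniform, and independent of the counts $n_x$.

**Good cells.** Fix a small $\eta>0$. Call $x$ *good* if the following hold.

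- **(G1)** For all $r\le n_x$, $\big|n_x\prod_{j=r+1}^{n_x}U_{x,j}^{1/j}-r\big|\le\eta w$.
- **(G2)** For every function $f$ from cells to $[0,1]$, consider the colors each of whose near balls has mark at most the value of $f$ at its cell. These colors put at most $w(cf(x)Hf(x)+\eta)$ near balls in $x$.
- **(G3)** Let $y'\le1$, $z'\le2$ and $v'=y'n_x/w$. Among the near slots of $x$ with mark at most $y'$, at most $w(v'(1-e^{-cz'-v'})+\eta)$ share a bin with another such slot or with a point of the far process with mark at most $z'$.

Each condition fails with probability $o_w(1)$. Indeed, $n_x\le Dw$ with probability $1-o_w(1)$, and (G1) then follows from Lemma 1. Conditions (G2) and (G3) are laws of large numbers for counts that are monotone in finitely many parameters and have continuous limits, so they hold uniformly. Conditioning on the seed only helps (G2).

The (G1) events have finite range of dependence, and so do the combined (G2)–(G3) events. Among any $k$ bad cells, at least half fail in the same one of these two ways, and a fixed fraction of those are far apart. Call $a$ *open* if all cells of $a+\Lambda$ are good. Any $k$ closed positions yield at least $k/|\Lambda|$ bad cells among at most $k|\Lambda|$ candidates. Hence $k$ given positions are all closed with probability at most $p_w^k$, where $p_w\to0$.

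Now apply the Peierls argument on the torus cut open into a rectangle. If no open path joins $a_0$ to a given $a$, they are separated by a set of closed positions that is connected when diagonal steps are allowed. Such a set of size $k$ lies within distance $O(k)$ of $a_0$ or $a$, so there are $e^{O(k)}$ candidates. The probability of separation is therefore $o_w(1)$. By Markov's inequality, with probability $1-o_w(1)$, open paths join $a_0$ to all but an $o_w(1)$ fraction of the positions.

**The terminal profile.** Suppose $z\ge\epsilon$. Below, $C$ denotes constants independent of $\eta$, $w$ and $N$. Put $\hat q(x)=q(x)$ if $r(x)>\sqrt\eta\,w$, and $\hat q(x)=0$ otherwise.

At most $C\sqrt\eta\,w$ remaining colors have both a near ball in $x$ and a near ball in a cell where $\hat q\ne q$. So at a good cell, (G2) gives
$$r(x)/w\le c\,\hat q(x)H\hat q(x)+C\sqrt\eta.\tag{6}$$
We claim that at a good cell also
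$$\hat q(x)\le\Phi_z\hat q(x)+C\sqrt\eta.\tag{7}$$
This is trivial if $\hat q(x)\le1-e^{-c\epsilon}$. Otherwise $\hat q(x)=q(x)$ and $r(x)>\sqrt\eta\,w$. By (G1), $|q(x)v(x)-r(x)/w|\le\eta$, so $v(x)\ge\sqrt\eta/2$. No remaining near slot is alone in its bin, so (G3) gives
$$q(x)\le1-e^{-cz-v(x)}+4\sqrt\eta .$$
Dividing (6) by $q(x)$ gives $v(x)\le cH\hat q(x)+C\sqrt\eta$. These two bounds prove (7).

**Sliding.** Take the droplet $f$ for $\min(z,1)$. Say that $a$ is *reached* if $\hat q\le f(\cdot-a)$. The seed is reached, because $\hat q=0$ on $a_0+\Lambda$. Suppose that $a$ is reached and $a+e$ is open. For $x\in a+e+\Lambda$ and small $\eta$,
$$\hat q(x)\le\Phi_zf(x-a)+C\sqrt\eta\le f(x-a-e).$$
So $a+e$ is reached as well.

It follows that all but an $o_w(1)$ fraction of the cells are good and have $\hat q\le\min f$ everywhere within distance $2\ell$. In these cells, (6) gives $r(x)/w\le cD(z-\kappa)+C\sqrt\eta$. The other cells hold $o_w(1)M$ near balls, by Cauchy–Schwarz and $\mathbb En_x^2=O(w^2)$. Summing over cells,
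$$cD(z+o(1))\le cD(z-\kappa)+C\sqrt\eta+o_w(1).$$
This is impossible for small $\eta$ and large $w$. ∎

### B.3 Proof of Lemma 5

Let $W=(2\ell+1)^2w$, and let $\alpha>0$ be a small constant. Divide the torus into a grid of tiles with sides between $2\ell+1$ and $2(2\ell+1)$. Consider $k\le\epsilon M$ independent colors and put $\beta=dk/M$. We take $\epsilon$ small enough that $9\beta\le\alpha$.

A tile is *dense* if it holds at least $h=\alpha W/(9D)$ of the $k$ centers. We take $w$ large enough that $h\ge10$. A color is *crowded* if its center is in a dense tile or one of its eight neighbors.

Specify the $k_1$ crowded colors, and put $k_2=k-k_1$. If $k_1>0$, their centers lie in or next to some $i\le k_1/h$ tiles. There are at most $M/W$ tiles, and $iW/M\le9\beta/\alpha$. So this has probability at most
$$\sum_{1\le i\le k_1/h}\Big(\frac{eM}{iW}\Big)^i\Big(\frac{36\,iW}M\Big)^{k_1}\le(C_\alpha\beta^{0.9})^{k_1},$$
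where $C_\alpha$ depends only on $\alpha$.

Expose first the near balls of the crowded colors, then those of the other colors one color at a time, and then all far balls. A *repeat* is a ball that lands in an occupied bin. In a stopping set, at least half of every final segment of this order consists of repeats.

Suppose the uncrowded colors have $r$ near repeats, spread over $j$ colors, and there are $u$ far repeats. Then $u\ge k/2$ and $r+u\ge(Dk_2+k)/2$. Since $j\ge r/D$, these give $j+u\ge(k_2+k)/2$.

When an uncrowded color is exposed, the occupied fraction of its square is at most $9hD/W=\alpha$. The mean of that fraction over a uniform center is at most $\beta$. So the probability that the color is uncrowded, proper, and has $i\ge1$ specified near repeats is at most $\beta\alpha^{i-1}$. Each far repeat has probability at most $\beta$. A specified pattern of repeats therefore contributes a factor of at most
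$$\beta^{j+u}\alpha^{r-j}\le\beta^{k_2+k_1/2}\alpha^{(D-1)k_2/2}.$$

There are at most $2^k$ choices of crowded colors and $2^{Dk_2+k}$ patterns. The expected number of $k$-sets of colors is at most $(ed/\beta)^k$. Hence the expected number of stopping sets of $k$ proper colors is at most
$$\max_{k_1+k_2=k}\big(4edC_\alpha\beta^{0.4}\big)^{k_1}\big(4ed\,2^D\alpha^{(D-1)/2}\big)^{k_2}.$$
Choose $\alpha$ and then $\epsilon$, depending only on $d$, to make this at most $2^{-k}$.

For fixed $k$ and large $w$, no tile is dense, and the bound $\alpha$ on the occupied fraction can be replaced by $Dk/W$. So each term is $o_w(1)$. Dominated convergence finishes the proof. ∎

## Appendix C: Proofs for the Lower Bound

### C.1 Proof of Lemma 6

**A cluster of intermediate size.** W.h.p. no bin has more than $\ln M$ balls. Suppose that this holds and the player wins. List the bins used by the decoder in order of use, followed by all other bins. Call two bins adjacent if they share a color or are consecutive.

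Let $T$ be a component of an initial segment of the list. Every color meeting $T$ was removed by a bin of that segment, and that bin lies in $T$ by adjacency. So $T$ meets at most $|T|$ colors.

Adding one bin merges at most $d\ln M+2$ components, and the full list is connected. Hence some such $T$ has size $t\in[\ln^2M,\ln^4M]$. Select one without looking at the ghosts.

**Its expected neighborhood is small.** For a fixed set $S$, let $\lambda(S)$ be the expected number of colors meeting $S$. We show that w.h.p. $\lambda(T)\le100\,t\ln d$.

The set $T$ is covered by a connected family $Y$ of at most $t$ links. Given $Y$, there are at most $(ed)^t$ candidates for $T$. Fix one with $\lambda(T)>100\,t\ln d$. The number of colors outside $Y$ that meet it is a sum of independent indicators with mean $\lambda(T)-o(1)$. By Chernoff's bound, it is at most $t$ with probability at most $d^{-12t}$. Using (4), the union bound over $t$, $Y$ and $T$ is $o(1)$.

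**A small cover.** Keep each ghost independently with probability $d^{-1/2}$. Cover $T$ with the kept ghosts that meet it, adding a consecutive pair for each bin that they miss. For large $d$, the expected number of links used is at most
$$100\,t\,d^{-1/2}\ln d+te^{-c\sqrt d}\le td^{-1/3}/4 .$$
So with probability at least $1/2$, at most $td^{-1/3}/2$ links are used. Since $T$ is connected, one more link merges two components of the cover whenever it is disconnected. Connecting the cover thus at most doubles its size, and $\mathcal E$ holds. ∎

### C.2 Proof of Lemma 7

We use Finner's inequality [14]. Let each $X_i\ge0$ be a function of some members of a finite family of independent variables. Let $\omega_i\ge0$ be weights such that, for every variable, the weights of the $X_i$ depending on it sum to at most 1. Then
$$\mathbb E\prod_iX_i^{\omega_i}\le\prod_i(\mathbb EX_i)^{\omega_i}.$$

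Put $\theta=(c-e^{-c})/3$, which is positive because $c>\Omega$. Put $\gamma=\theta^2/4$ and $\eta=\theta/10$.

Call a placement *outer* if its far ball is in $R$ and its body avoids $R$. Call it *inner* if its body meets $R$ and its far ball is not in $R$. Outer and inner colors are independent. Let $Z\subseteq R$ be the set of bins holding the far ball of an outer color. By (3):

- the bins of $R$ lie outside $Z$ independently, each with probability $e^{-c}+o(1)$;
- each bin of $R$ lies in a Poisson number of inner bodies, with mean $cm-o(1)$.

A bin of $R$ is *thin* if it lies in fewer than $(c-\theta)m$ inner bodies. This has probability at most $e^{-\gamma m}$. Each placement affects at most $m$ of these events. Finner's inequality with weights $1/m$ gives
$$\mathbb Ee^{\gamma\cdot\#\text{thin bins}}\le2^{|R|/m}.$$

An inner placement is *wide* if its body has more than $(e^{-c}+\theta)m$ bins in $R\setminus Z$. This also has probability at most $e^{-\gamma m}$. It requires at least $m/3$ body bins in $R$. Each bin lies in the bodies of at most $Mm$ placements, so at most $3M|R|$ placements can be wide.

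Let $\xi$ be the number of wide placements divided by $M$. Given $Z$, the number of wide colors is $\mathrm{Poisson}(\xi)$. Finner's inequality with weights $1/(Mm)$ gives
$$\mathbb E(1+\gamma)^{\#\text{wide colors}}=\mathbb Ee^{\gamma\xi}\le8^{|R|/m}.$$

Let $\delta=\eta\ln(1+\gamma)$. By Markov's inequality, except with probability $2\cdot8^{|R|/m}e^{-\delta t}$, there are at most $\eta t$ thin bins and at most $\eta t$ wide colors.

Assume these bounds, and suppose that a $t$-set $T\subseteq R$ meets at most $t$ colors. Let $b$ count the inner colors whose bodies meet $T$. Counting their body balls in $T$ gives
$$b\ge(1-\eta)(c-\theta)t\ge t/3 .$$
At least $|T\cap Z|$ outer colors also meet $T$, so $|T\setminus Z|\ge b$. Counting inner body balls in $T\setminus Z$ now gives
$$(b-\eta t)(c-\theta)m\le b(e^{-c}+\theta)m+\eta tm .$$
Hence $b\theta\le2\eta t$, that is, $b\le t/5$. This contradicts $b\ge t/3$. ∎
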